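# Arbitrary Weight Sets for Stochastic Dominance with Independent Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Homem-de-Mello and Mehrotra observed that, for random vectors with independent components, second order dominance at all non-negative weights can be checked at the unit vectors. We determine how far this simplification extends. Under independence, the non-negative weights at which one vector dominates another form a closed cone, possibly non-convex, that contains the sum of any two of its members with disjoint supports. We show that there is no other restriction. For each dimension and each order of dominance we construct one countably supported benchmark against which every such cone occurs. The same holds for i.i.d. components and permutation-invariant cones. Finite supports suffice if dominance need fail only on a given compact subset of the complement.

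This yields a dichotomy for polyhedral dominance with non-negative weights and independent criteria. If the weight cone is generated by vectors with disjoint supports, testing the generators suffices. For every other weight cone the number of test weights from the cone that are needed is unbounded over finitely supported benchmarks, even when the weights may depend on the benchmark.

**Key Words:** Stochastic Dominance, Polyhedral Dominance, Independent Criteria, Convolution, Semi-Infinite Programming

## 1 Introduction

Stochastic dominance compares random outcomes through their iterated distribution functions. Fix an integer $k\ge1$. Let $\varphi(t)=\mathbf 1_{\{t\ge0\}}$ if $k=1$, and $\varphi(t)=t_+^{k-1}/(k-1)!$ otherwise. For random variables with finite moments of order $k-1$, we write $\xi\trianglerighteq_{(k)}\psi$ if

$$\mathbb E\,\varphi(t-\xi)\le \mathbb E\,\varphi(t-\psi)\qquad\text{for all }t\in\mathbb R. \tag{1}$$

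The cases $k=1$ and $k=2$ are the usual first and second order relations.

Dentcheva and Ruszczyński (2003) used second order dominance as a constraint in optimization. They later treated vector outcomes by requiring $v^TX\trianglerighteq_{(2)}v^TY$ for all $v\in\mathbb R^m_+$ (Dentcheva and Ruszczyński, 2009). Homem-de-Mello and Mehrotra (2009) replaced the orthant by a polyhedron $\mathcal P$ and called the resulting relation $\mathcal P$-dominance. Their Theorem 1 reduces it, for finite distributions, to a finite list of weights that depends on the benchmark $Y$ and may be very long. Noyan and Rudolf (2013) and Küçükyavuz and Noyan (2016) developed further methods for generating such weights.

One case is much easier. Suppose that $X$ has independent components, that $Y$ does too, and that $\mathcal P=\mathbb R^m_+$. Then the $m$ unit vectors suffice. This is Corollary 2 of Homem-de-Mello and Mehrotra (2009), who derive it from a theorem of Huang et al. (1978). Does independence give a comparable reduction for other polyhedra? We answer this question by describing all sets of the following kind.

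**Definition 1** *The* dominance set *of random vectors $X,Y$ in $\mathbb R^m$ is*

$$\mathcal D_k(X,Y):=\{v\in\mathbb R^m_+ : v^TX\trianglerighteq_{(k)}v^TY\}.$$

*A set $D\subseteq\mathbb R^m_+$ is a* disjointly additive cone *if it is closed, contains $0$, is invariant under positive scaling, and contains $v+w$ whenever $v,w\in D$ have disjoint supports. Convexity is not required.*

The next proposition collects standard closure properties (see Müller and Stoyan, 2002).

**Proposition 1** *If $X$ and $Y$ each have independent components with finite moments of order $k-1$, then $\mathcal D_k(X,Y)$ is a disjointly additive cone. If each has i.i.d. components, this cone is invariant under permutations of the coordinates.*

**Proof:** The statements about scaling and permutations are clear. If $v$ and $w$ have disjoint supports, then $v^TX$ and $w^TX$ are independent, and so are $v^TY$ and $w^TY$. We may thus apply (1) to one summand at a time, conditioning on the other.

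For closedness, consider sequences $\xi_n\trianglerighteq_{(k)}\psi_n$ that converge in distribution and have uniformly integrable $(k-1)$th powers. Inequality (1) passes to the limit at all but countably many $t$, and then at every $t$ by right-continuity. $\square$

Our main result is the converse of Proposition 1, with a benchmark that does not depend on the cone.

The closest earlier work we know concerns sums with equal weights. Aubrun and Nechita (2009) study when convolution powers of two laws are stochastically ordered, and give an example in which sums of two copies are ordered but sums of three are not. They also show that adding the same independent noise to both sides can create dominance, a phenomenon studied further by Pomatto et al. (2020). We use that idea in Section 4. Lando and Oliveira (2026) give rules for deriving new dominance relations from old ones in a different setting, where two weight vectors are applied to one i.i.d. sample. Pinelis (2025) and Guéant (2026) study what the comparison of all projections fails to imply without independence. We know of no earlier description of the possible dominance sets.

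Section 2 states the theorems and derives their consequences. Section 3 treats weights equal to zero or one. Section 4 passes to arbitrary non-negative weights and completes the proofs, and Section 5 concludes.

## 2 Dominance Sets under Independence

Throughout, $m\ge1$ and $k\ge1$ are fixed.

**Theorem 1**

1. *There is a random vector $Y$ in $\mathbb R^m$ with independent components such that every disjointly additive cone equals $\mathcal D_k(X,Y)$ for some $X$ with independent components.*
2. *There is a random vector $Y$ with i.i.d. components such that every permutation-invariant disjointly additive cone equals $\mathcal D_k(X,Y)$ for some $X$ with i.i.d. components.*

*All these vectors can be taken countably supported, with finite moments of every order.*

Finitely supported vectors have semialgebraic dominance sets, so infinite supports cannot be avoided in Theorem 1. The following version applies to finite sample spaces.

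**Theorem 2** *Let $D_1,\dots,D_n$ be disjointly additive cones, and let $K_l\subseteq\mathbb R^m_+\setminus D_l$ be compact. There are finitely supported vectors $Y,X^1,\dots,X^n$, each with independent components, such that*

$$D_l\subseteq\mathcal D_k(X^l,Y)\quad\text{and}\quad K_l\cap\mathcal D_k(X^l,Y)=\emptyset,\qquad l=1,\dots,n.$$

*If all the $D_l$ are permutation invariant, each vector can be taken with i.i.d. components.*

Both theorems are proved in Section 4.

### 2.1 Testing Polyhedral Dominance

For $W\subseteq\mathbb R^m_+$, let $\langle W\rangle$ be the set of all sums of vectors with pairwise disjoint supports taken from $\operatorname{cl}\{\lambda w:\lambda\ge0,\ w\in W\}$. The empty sum is included. This set is closed: along a subsequence of any convergent sequence the supports of the summands are fixed, and then each summand converges. Hence $\langle W\rangle$ is the smallest disjointly additive cone containing $W$.

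**Corollary 1** *Let $W\subseteq\mathbb R^m_+$ and $v\in\mathbb R^m_+$. Dominance at all weights in $W$ implies dominance at $v$, for all finitely supported $X,Y$ with independent components, if and only if $v\in\langle W\rangle$.*

**Proof:** Sufficiency follows from Proposition 1. For necessity, apply Theorem 2 with $D_1=\langle W\rangle$ and $K_1=\{v\}$. $\square$

Now let $\mathcal P\subseteq\mathbb R^m_+$ be a non-empty polyhedron and put $\mathcal Q=\operatorname{cl}\operatorname{cone}(\mathcal P)$. Call $W\subseteq\mathcal Q$ a *test set for $Y$* if

$$W\subseteq\mathcal D_k(X,Y)\ \Longrightarrow\ \mathcal P\subseteq\mathcal D_k(X,Y)$$

for every finitely supported $X$ with independent components. For $k=2$, Theorem 1 of Homem-de-Mello and Mehrotra (2009) supplies a finite test set for each finitely supported $Y$.

**Corollary 2**

1. *If $\mathcal Q$ is generated by non-zero vectors with pairwise disjoint supports, these at most $m$ vectors form a test set for every finitely supported $Y$ with independent components.*
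2. *Otherwise, for every $n$ there is a finitely supported $Y$ with independent components whose test sets all have at least $n$ elements.*

**Proof:** The first part follows from Proposition 1.

For the second, call a non-zero $v\in\mathcal Q$ *indecomposable* if it is not the sum of two non-zero vectors of $\mathcal Q$ with disjoint supports. By induction on the support, every vector of $\mathcal Q$ is a sum of indecomposable vectors with disjoint supports.

Suppose there were only finitely many indecomposable rays. Then $\mathcal Q$ would be a finite union of cones $\mathcal Q_j$, each generated by vectors with disjoint supports. A convex set covered by finitely many subspaces lies in one of them. For some $j$ we would therefore have

$$\mathcal Q\subseteq\operatorname{span}(\mathcal Q_j)\cap\mathbb R^m_+=\mathcal Q_j\subseteq\mathcal Q,$$

which is the first case.

We can thus choose indecomposable $v^1,\dots,v^n$ on distinct rays. Surround them by pairwise disjoint open sets $O_l$ that exclude $0$ and are invariant under positive scaling. By indecomposability, $v^l\notin D_l:=\langle\mathcal Q\setminus O_l\rangle$. Apply Theorem 2 with $K_l=\{v^l\}$. Then $X^l$ dominates $Y$ at every weight in $\mathcal Q\setminus O_l$ but not at $v^l$. Since dominance sets are closed cones, $X^l$ does not dominate on all of $\mathcal P$. Every test set must therefore meet each $O_l$. $\square$

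So, among polyhedra of non-negative weights, the orthant is the only case with a bounded test set, up to discarding criteria and merging disjoint groups of them with fixed weights.

### 2.2 Examples

For two criteria, write $v=(\alpha,1-\alpha)$. The set of $\alpha$ at which dominance holds can be $[0,1]$, or any closed subset that does not contain both endpoints. It can be a Cantor set, or an interval inside $(0,1)$ with an arbitrarily short open interval removed.

For three criteria, any closed cone that meets the coordinate axes only at the origin is a dominance set. Indeed, of two non-zero vectors with disjoint supports, one must lie on an axis.

The partial sum order considered by Homem-de-Mello and Mehrotra (2009) has $\mathcal Q=\{v:v_1\ge\dots\ge v_m\ge0\}$. No two non-zero vectors in this cone have disjoint supports. Every closed subcone is therefore a dominance set.

Our last example concerns the question studied by Aubrun and Nechita (2009).

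**Corollary 3** *Let $\Sigma$ be a set of positive integers that is closed under addition and has finite complement. There are finitely supported i.i.d. sequences $(\xi_i)$ and $(\psi_i)$ such that*

$$\xi_1+\dots+\xi_n\trianglerighteq_{(k)}\psi_1+\dots+\psi_n\iff n\in\Sigma.$$

**Proof:** Choose $f\ge1$ so that $\Sigma$ contains all $n\ge f$, and put $m=2f$. Let $W$ consist of the zero-one vectors whose number of ones is in $\Sigma$, and let $K$ consist of the other non-zero zero-one vectors. Since $\Sigma$ is closed under addition, $K$ misses $\langle W\rangle$. The i.i.d. case of Theorem 2 gives the equivalence for $n\le m$. Every larger $n$ is a sum of integers in $[f,2f]$, so dominance holds for it by convolution. $\square$

## 3 Encoding a Partition Problem

### 3.1 Pairs and Their Slack

A *pair* $\pi=(\xi,\psi)$ consists of two finitely supported laws on $\mathbb R$ whose moments of orders $1,\dots,k-1$ agree. Its *slack* is

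$$\Delta_\pi(t):=\mathbb E\,\varphi(t-\psi)-\mathbb E\,\varphi(t-\xi),$$

and we put $\|\pi\|:=\sup_t|\Delta_\pi(t)|$. The pair is *dominating* if $\Delta_\pi\ge0$. Its *radius* is the least $r$ such that both laws are supported in $[-r,r]$. Because the moments agree, the slack vanishes outside any interval that contains both supports.

Pairs are scaled and mixed componentwise. They are added by convolution, so all summands below are independent. A single variable $U$ is identified with the pair $(U,U)$. For $\lambda>0$ and $\pi'=(\xi',\psi')$,

$$\Delta_{\lambda\pi}(t)=\lambda^{k-1}\Delta_\pi(t/\lambda),\qquad
\Delta_{\pi+\pi'}(t)=\mathbb E\,\Delta_\pi(t-\psi')+\mathbb E\,\Delta_{\pi'}(t-\xi). \tag{2}$$

In particular, $\|\pi+\pi'\|\le\|\pi\|+\|\pi'\|$. Sums and mixtures of dominating pairs are dominating.

For $k\ge2$, we call a pair *safe* if it is dominating. For $k=1$, we call $(\xi,\psi)$ safe if $(\xi-\theta,\psi)$ is dominating for some $\theta>0$. Safety is preserved by positive scaling and by adding a pair $(U,U)$. We will use the following stability property.

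> **(S)** If $\pi_0$ is safe and $\epsilon>0$, there is $\delta>0$ such that $\Delta_\pi\ge-\epsilon$ for every pair $\pi$ whose two variables can be coupled to lie within $\delta$ of the corresponding variables of $\pi_0$.

For $k=1$, take $\delta=\theta/2$. For $k\ge2$, note that $\varphi$ is Lipschitz on bounded intervals and that, for $\delta\le1$, all the slacks involved vanish outside one bounded interval.

Our elementary pair $\sigma=(g,b)$ is an increase in $k$th degree risk in the sense of Ekern (1980). Put $h=4/(5k)$. For $j=0,\dots,k$, assign mass $2^{1-k}\binom kj$ at the point $-2/5+jh$ to $g$ if $j$ is odd, and to $b$ if $j$ is even. For $k=2$ this gives $g=0$ and $b=\pm2/5$. The next lemma is proved in the Appendix.

**Lemma 1** *The laws $g,b$ form a dominating pair $\sigma$ with $\|\sigma\|\le1$. There are $c>0$ and $\eta\in(0,1/30]$, depending only on $k$, such that*

$$\Delta_{\sigma+\pi}\ge c\,\mathbf 1_{[-1/3,1/3]}$$

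*for every pair $\pi$ of radius at most $\eta$.*

### 3.2 The Core Pairs

Let $T\subseteq\{1,\dots,m\}$ be non-empty. A family $\mathcal F$ of non-empty subsets of $T$ is *non-partitioning* if $T$ is not a union of pairwise disjoint members of $\mathcal F$.

A *word* is a sequence $(r_1,\dots,r_l)$ of elements of $T$ with $1\le l\le m$. It is *allowed* if it repeats an element or if $\{r_1,\dots,r_l\}\in\mathcal F$. Given pairs $(\beta_r)_{r\in T}$, their *sum along the word* is $\beta_{r_1}+\dots+\beta_{r_l}$. Repetitions are needed only for the i.i.d. statements.

**Lemma 2** *There is $c_0>0$, depending only on $m$ and $k$, such that the following holds for arbitrarily small values of $a>0$. For every $T$ and every non-partitioning $\mathcal F$ there are pairs $\beta_r,\beta_r^\circ$, $r\in T$, with these properties:*

1. *All have radius at most $\eta/(2m)$, and $\|\beta_r\|,\|\beta_r^\circ\|\le a$.*
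2. *The pairs $\beta_r$ and $\beta_r^\circ$ have the same second law.*
3. *The sum of the $\beta_r$ along any allowed word is safe. The sum of the $\beta_r^\circ$ along any word is safe.*
4. *The slack of $\sum_{r\in T}\beta_r$ is at most $-c_0a$ at some point.*

**Proof:** We first encode the allowed words by integers, in the spirit of the reduction from exact cover to knapsack in Karp (1972). For each allowed word $\omega$, of length $l$, introduce new basis vectors $e_{\omega,1},\dots,e_{\omega,l}$ and form the vectors

$$l\,e_{\omega,j}-\sum_{i=1}^l e_{\omega,i},\qquad j=1,\dots,l.$$

A linear combination of all these vectors vanishes exactly when its coefficients are constant within each word. Apply an integer linear functional that is non-zero on each of the finitely many non-zero combinations with coefficients in $\{0,\pm1\}$. We obtain integers $z_{\omega,j}$ such that, for $s_{\omega,j}\in\{0,\pm1\}$,

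$$\sum_{\omega,j}s_{\omega,j}z_{\omega,j}=0\iff s_{\omega,j}\text{ does not depend on }j\text{, for each }\omega. \tag{3}$$

Let $A_r$ consist of the numbers $\pm z_{\omega,j}$ for which the $j$th entry of $\omega$ is $r$. We claim that

$$0\notin\sum_{r\in T}A_r. \tag{4}$$

A zero sum would select one position $(\omega,j)$ for each $r\in T$. By (3), every word used would be used in full. Such a word cannot repeat an element, since each $r$ is selected only once. The words used would thus partition $T$ into members of $\mathcal F$. This proves (4).

*Definition of the pairs.* Choose an integer $M\ge1$ with $M\ge m|z_{\omega,j}|$ for all $\omega,j$. Let $L$ be a label uniform on $\{-M,\dots,M\}$, and toss an independent coin with success probability $(2M+1)^{-m}/m$. With $g,b$ independent of the label and the coin, set

$$\xi_r=mL+\begin{cases}b&\text{if }L=0\text{ and the coin succeeds},\\ g&\text{otherwise},\end{cases}
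\qquad
\psi_r=mL+\begin{cases}b&\text{if }L\in A_r,\\ g&\text{otherwise}.\end{cases}$$

Let $\theta=1/(10m)$ if $k=1$, and $\theta=0$ otherwise. For now, put

$$\beta_r=(\xi_r+\theta,\psi_r),\qquad\beta_r^\circ=(\psi_r+\theta,\psi_r).$$

These are pairs because $g$ and $b$ have the same moments below order $k$. For the same reason, a sum along a word remains a pair after conditioning both sides on the sum of the labels. Property 2 and the safety of sums of the $\beta_r^\circ$ are immediate.

*Allowed words.* Fix an allowed word $\omega$ of length $l$, with labels $L_1,\dots,L_l$. Let $J$ and $J'$ count the summands that use $b$ on the first and second sides, respectively. We show that, for every integer $s$ and $1\le j\le l$,

$$\mathbb P\Big(J\ge j,\ \sum_iL_i=s\Big)\le\mathbb P\Big(J'\ge j,\ \sum_iL_i=s\Big). \tag{5}$$

The left side is at most $(2M+1)^{-m}$, since some coin must succeed. When it is positive, it therefore suffices to find one label vector in the event on the right. In that case there is a label vector with sum $s$ and at least $j$ zeros.

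If $j=l$, then $s=0$, and $(z_{\omega,1},\dots,z_{\omega,l})$ is the required vector. If $j<l$, select $j$ zero positions and one further position $i$. Replace the selected zeros by members of the corresponding sets $A_r$, with total $z$. Then $|z|\le M$. The sets $A_r$ are symmetric, so we may arrange that $zL_i\ge0$. Replacing $L_i$ by $L_i-z$ keeps it in $[-M,M]$ and restores the sum $s$. This proves (5).

Conditionally on the sum of the labels, $J$ is thus stochastically smaller than $J'$. Replacing a copy of $g$ by a copy of $b$ can only increase the expectations in (1). Hence the sum along $\omega$ is dominating before the shifts $\theta$ are added, and safe afterwards.

*The sum over $T$.* Put $n=|T|$ and $t=-2n/5+h/2$. Given that the labels sum to zero, the first variable equals $-2n/5+n\theta<t$ with positive probability. By (4), the second variable uses at least one copy of $g$, so it is at least $-2n/5+h>t$. The conditional slack at $t$ is therefore negative.

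Given any other label sum $s$, both laws are supported in $ms+[-2n/5,\,2n/5+n\theta]$. This interval does not contain $t$, so the conditional slack at $t$ is zero. The total slack at $t$ is negative.

*Reducing the size.* There are finitely many choices of $(T,\mathcal F)$. Choose positive $R,B,b_0$ such that all the pairs above have radius at most $R$ and norm at most $B$, and each sum over $T$ has slack at most $-b_0$ somewhere.

Add to every pair a variable uniform on $3mR\{1,\dots,M'\}$. The resulting translates of its slack have disjoint supports, so its norm becomes at most $B/M'$. In the sum over $T$, the total added noise is a multiple of $3mR$ and has an atom of probability at least $1/(mM')$. That sum therefore has slack at most $-b_0/(mM')$ somewhere.

Finally, scale all pairs by one factor $\lambda\in(0,1]$ that makes their radii at most $\eta/(2m)$. All four properties hold with $a=\lambda^{k-1}B/M'$ and $c_0=b_0/(mB)$. Since $M'$ is arbitrary, $a$ can be made arbitrarily small. $\square$

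## 4 Construction for Arbitrary Non-Negative Weights

Lemma 2 controls the core pairs only near zero-one weight vectors. We now add lattice noise and a rarely used copy of $\sigma$. Away from zero-one weights, the noise moves the positive slack of $\sigma$ over any deficit. When all weights equal one, the lattices line up and the deficit survives.

### 4.1 Removing Unwanted Violations

Put $\kappa=720\cdot2^km^2/c$. Fix a value of $a$ in Lemma 2 so small that, with $p=\kappa a$ and $q=a^2$,

$$ma\le1,\qquad m(p+q)\le\tfrac12,\qquad (m+1)^2(mq+m^2p^2)<\frac{c_0a}{2m}. \tag{6}$$

Fix the corresponding core pairs for every $(T,\mathcal F)$.

For an integer $N\ge10$, let $U_N$ be uniform on $\{0,\dots,N-1\}$, and let

$$Z_N=\big\{z\in\tfrac12\mathbb Z:|z|\le30mN\big\}\setminus\big\{z\in\mathbb Z:|z|\le mN\big\}.$$

Note that $|Z_N|\le120mN$. Define the dominating pair $H_N$ as the following mixture:

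- with probability $p$ it is $z+\sigma$, with $z$ uniform on $Z_N$;
- with probability $q$ it is $\sigma$;
- otherwise it is $(0,0)$.

By Lemma 1, every pair $\pi$ of radius at most $\eta$ satisfies

$$\Delta_{H_N+\pi}(x)\ge(1-p-q)\Delta_\pi(x)+qc\,\mathbf 1_{\{|x|\le1/3\}}+\frac{pc}{120mN}\,\mathbf 1_{\{\operatorname{dist}(x,Z_N)\le1/3\}}. \tag{7}$$

Write $d(x)$ for the distance from $x$ to the nearest integer.

**Lemma 3** *Let $\pi$ have radius at most $\eta$ and $\|\pi\|\le2^kma$. Let $N,N'\ge10$ and $0<\rho\le2$. If $\rho N'\ge12mN$ or $N'd(\rho)\ge2$, then $U_N+H_N+\pi+\rho U_{N'}$ is dominating.*

**Proof:** Let

$$G=\{x:|x|\le20mN,\text{ and }d(x)\ge1/6\text{ or }|x|\ge3mN\}.$$

If $x\in G$ and $n\in\{0,\dots,N-1\}$, then $x-n$ is within $1/3$ of $Z_N$. For any $x$, at most one integer $n$ has $\Delta_\pi(x-n)\ne0$. Averaging (7) over $U_N$ and using the value of $p$ gives

$$\Delta_{U_N+H_N+\pi}\ge\frac{2^kma}{N}\big(6\cdot\mathbf 1_G-\mathbf 1_{[-1,N]}\big).$$

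Fix $t$ and consider the progression $t-\rho n$, $0\le n<N'$. It suffices to show that it has at least one sixth as many points in $G$ as in $[-1,N]$. We may assume that it meets $[-1,N]$.

Suppose first that $\rho N'\ge12mN$. The progression spans a length of at least $10mN$, so it crosses all of $[3mN,4mN]$ or all of $[-4mN,-3mN]$. It then has at least $\lfloor N/\rho\rfloor\ge N/(2\rho)$ points in $G$. It has at most $(N+1)/\rho+1\le2N/\rho$ points in $[-1,N]$, which is enough.

In the remaining case the whole progression lies in $[-20mN,20mN]$, and $N'd(\rho)\ge2$. Summing a geometric series gives

$$\Big|\frac1{N'}\sum_{n=0}^{N'-1}\cos2\pi(t-\rho n)\Big|\le\frac1{2N'd(\rho)}\le\frac14.$$

Since $\mathbf 1_{\{d(x)\ge1/6\}}\ge(1-2\cos2\pi x)/3$, at least one sixth of all the points lie in $G$. $\square$

**Lemma 4** *For every $T$, every non-partitioning $\mathcal F$ and every $N\ge10$, the pair $\sum_{r\in T}(U_N+H_N+\beta_r)$ is not dominating.*

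**Proof:** Put $\beta=\sum_{r\in T}\beta_r$, and choose $t_0$ with $\Delta_\beta(t_0)\le-c_0a$. Then $|t_0|\le\eta$. Let $V$ be the sum of the $|T|$ copies of $U_N$. It takes integer values in $[0,mN)$, each with probability at most $1/N$. Choose $s$ with $\mathbb P(V=s)\ge1/(mN)$. We evaluate the slack at $s+t_0$, conditioning on the branches taken by the copies of $H_N$.

With probability at least $1/2$, all copies take the branch $(0,0)$. The conditional slack is then

$$\mathbb P(V=s)\Delta_\beta(t_0)\le-\frac{c_0a}{mN}.$$

Suppose that one copy takes a branch $z+\sigma$ with $z\in Z_N$ and all others take $(0,0)$. The conditional slack is $\mathbb E\,\Delta_{\sigma+\beta}(s+t_0-V-z)$. A non-zero term requires $|s-V-z|\le2/5+2\eta<1/2$, and hence $z=s-V$. This is an integer of absolute value less than $mN$, so it is not in $Z_N$. The conditional slack is zero.

The other cases have total probability at most $mq+m^2p^2$. In each of them, before $V$ is added, the slack is at most $m+1$ and vanishes outside an interval of length $m$. After $V$ is added it is at most $(m+1)^2/N$.

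The total slack at $s+t_0$ is therefore at most

$$\frac1N\Big(-\frac{c_0a}{2m}+(m+1)^2(mq+m^2p^2)\Big),$$

which is negative by (6). $\square$

### 4.2 A Countable Family of Blocks

A *pattern* is a triple $(w,\gamma,\mathcal F)$ in which

- $w\in[0,1/2]^m$ is a non-zero rational vector, with support $T$;
- $\gamma$ is rational and $0<\gamma<\min_{r\in T}w_r$;
- $\mathcal F$ is a non-partitioning family on $T$.

Lemma 2 provides finitely many safe sums. Choose one $\delta$ for which (S) holds for all of them with $\epsilon=qc$. Enumerate the patterns and assign to each an integer

$$N\ge\max\{10,\ 1/\delta,\ 2/\gamma\}$$

that is at least $24m$ times the integer assigned to the preceding pattern. None of these choices involves a cone.

Now let $D$ be a disjointly additive cone. Write $w_S$ for the vector that agrees with $w$ on $S$ and is zero elsewhere. Call a pattern *active* if

$$\operatorname{dist}_\infty(w_S,D)>2\gamma\qquad\text{for every non-empty }S\subseteq T\text{ with }S\notin\mathcal F. \tag{8}$$

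For each pattern, each $r\in T$ and each rational $u$ with $|u-w_r|<\gamma$, define the *block*

$$\frac1{Nu}\big(U_N+H_N+\widetilde\beta_r\big), \tag{9}$$

where $\widetilde\beta_r=\beta_r$ if the pattern is active and $\widetilde\beta_r=\beta_r^\circ$ otherwise. We call $r$ the *role* of the block. Note that $0<u<1$, and that the second law of a block does not depend on $D$.

In the *independent case*, coordinate $j$ may use all blocks of role $j$. In the *i.i.d. case*, where $D$ is assumed permutation invariant, every coordinate may use every block.

**Proposition 2** *In either case, a vector $v\in\mathbb R^m_+$ belongs to $D$ if and only if $\sum_{j:v_j>0}v_j\pi_j$ is dominating for every permitted choice of blocks $\pi_j$.*

**Proof:** Suppose that $v\notin D$, and scale it so that $\|v\|_\infty<1/2$. Let $T$ be its support, and let $\mathcal F$ consist of the non-empty $S\subseteq T$ with $v_S\in D$. This family is non-partitioning because $D$ is disjointly additive. Since $D$ is closed, there is an active pattern $(w,\gamma,\mathcal F)$ with support $T$ and $\|v-w\|_\infty<\gamma$.

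For each $r\in T$, take its block with role $r$ and parameter $u_r$. The weighted sum of these blocks is

$$\frac1N\sum_{r\in T}\frac{v_r}{u_r}\big(U_N+H_N+\beta_r\big).$$

By Lemma 4 and the closedness in Proposition 1, it is not dominating when the rationals $u_r$ are close enough to the $v_r$.

Conversely, let $v\in D$ be non-zero, and choose a permitted block for each $j$ in its support. Denote the parameters of that block by $N_j,u_j,r_j$ and its core pair by $\widetilde\beta^j$. Put $\rho_j=v_j/(N_ju_j)$, and scale $v$ so that $\max_j\rho_j=\rho_i=1$. The weighted sum is

$$\pi+\sum_j\rho_j\big(U_{N_j}+H_{N_j}\big),\qquad\text{where }\pi:=\sum_j\rho_j\widetilde\beta^j. \tag{10}$$

The pair $\pi$ has radius at most $\eta/2$ and norm at most $ma$. All other summands in (10) are dominating. It is therefore enough to find a dominating partial sum that contains $\pi$. There are three cases.

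*Case 1: $N_jd(\rho_j)\ge2$ for some $j$.* Then $j\ne i$, and Lemma 3 applies to $U_{N_i}+H_{N_i}+\pi+\rho_jU_{N_j}$.

If Case 1 does not hold, let $S=\{j:\rho_j\ge1/2\}$. Then

$$1-\rho_j<2/N_j\quad(j\in S),\qquad\rho_j<2/N_j\quad(j\notin S). \tag{11}$$

*Case 2: two indices $j,j'\in S$ use different patterns.* We may assume that $N_{j'}\ge24mN_j$. The ratio $\rho=\rho_{j'}/\rho_j$ lies in $[1/2,2]$, so $\rho N_{j'}\ge12mN_j$. The pair $\pi/\rho_j$ has radius at most $\eta$ and norm at most $2^{k-1}ma$. By Lemma 3,

$$U_{N_j}+H_{N_j}+\pi/\rho_j+\rho U_{N_{j'}}$$

is dominating. Multiplying by $\rho_j$ gives the required partial sum.

*Case 3: all indices in $S$ use one pattern $(w,\gamma,\mathcal F)$, with integer $N$.* We claim that $\pi_0=\sum_{j\in S}\widetilde\beta^j$ is safe. This follows from Lemma 2 if the pattern is inactive or if the word $(r_j)_{j\in S}$ repeats a role.

Otherwise, let $S'=\{r_j:j\in S\}$. From $v_j=\rho_jN_ju_j$ and (11),

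$$|v_j/N-w_{r_j}|<2/N+\gamma\le2\gamma\quad(j\in S),\qquad v_j/N<2/N\le\gamma\quad(j\notin S).$$

In the independent case $r_j=j$, so $v/N\in D$ is within $2\gamma$ of $w_{S'}$. In the i.i.d. case a permutation of $v/N$ has this property, and it also belongs to $D$. By (8), $S'\in\mathcal F$. The word is allowed, and the claim follows from Lemma 2.

By (11), the variables of $\pi$ can be coupled with those of $\pi_0$ to within $\sum_j(2/N_j)\,\eta/(2m)\le\delta$. Property (S) gives $\Delta_\pi\ge-qc$. Since $\Delta_\pi$ vanishes outside $[-1/3,1/3]$, inequality (7) shows that $H_{N_i}+\pi$ is dominating. $\square$

### 4.3 Combining the Blocks

It remains to replace all choices of blocks by a single pair of random vectors. We do so by placing the blocks far apart.

**Proof of Theorem 1:** There are countably many blocks. Assign to them pairwise disjoint infinite sets of positive integers, called *indices*. We require every index of a block to exceed the radii of both its active and its inactive version. Write $\pi(n)$ for the block with index $n$.

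Independently for each coordinate $j$, draw an index $n_j$ from among the indices of its permitted blocks, with probability proportional to $\exp(-n_j!)$. Given these indices, let $X_j$ and $Y_j$ have the two laws of $n_j!+\pi(n_j)$, independently across coordinates.

The vectors $X$ and $Y$ are countably supported and have finite moments of every order. Their components are independent, and identically distributed in the i.i.d. case. The law of $Y$ does not depend on $D$.

If $v\in D$, Proposition 2 gives dominance conditionally on the indices. Hence $v\in\mathcal D_k(X,Y)$.

Let $v\notin D$, with support $T$. By Proposition 2 there are permitted blocks $\pi_j$, $j\in T$, and a point $t$ at which $\sum_jv_j\pi_j$ has negative slack. Let $R$ bound the radii of these blocks. Choose distinct indices $n_j\ge n_0$ with $\pi(n_j)=\pi_j$, where $n_0$ is large. We examine (1) at

$$t^*=t+\sum_{j\in T}v_j\,n_j!.$$

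For any tuple of indices $n'=(n'_j)_{j\in T}$, define its coefficients by $c_l(n')=\sum_{j:n'_j=l}v_j$. If $c(n')=c(n)$, then $n'$ is a rearrangement of $n$ among coordinates of equal weight, because $n$ has $|T|$ non-zero coefficients. Conditionally on such a tuple, the slack at $t^*$ is the same negative number as for $n$.

For any other tuple, let $l$ be the largest index at which the coefficients differ. Both sets of coefficients are non-negative with sum $\|v\|_1$, so $l\ge n_0$. Let $\nu>0$ be the least positive difference between subset sums of $v$. Then

$$\Big|\sum_jv_j\,n'_j!-\sum_jv_j\,n_j!\Big|\ge\nu\,l!-\|v\|_1(l-1)!. \tag{12}$$

Every entry of $n'$ larger than $l$ is also an entry of $n$. The pair $\sum_jv_j\pi(n'_j)$ therefore has radius at most $\|v\|_1(l+R)$. If $n_0$ is large enough, the right side of (12) exceeds $|t|+\|v\|_1(l+R)$ for all $l\ge n_0$. Conditionally on $n'$, the slack at $t^*$ is then zero.

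The tuple $n$ has positive probability, so the total slack at $t^*$ is negative. Hence $\mathcal D_k(X,Y)=D$. $\square$

**Proof of Theorem 2:** Carry out the preceding construction for each $D_l$, with the common benchmark $Y$. Condition every coordinate on its index being at most $L$. For large $L$ this defines finitely supported vectors with independent components, i.i.d. in the i.i.d. case, and the benchmark is still common to all $l$. Dominance on $D_l$ persists because it holds for every choice of blocks.

Suppose that, for some $l$ and arbitrarily large $L$, the truncated vectors satisfy dominance at some $v^L\in K_l$. Along a subsequence, $v^L\to v\in K_l$. The truncated vectors converge in distribution to the original ones, and their moments of each order are uniformly bounded. The limit argument in Proposition 1 gives $v\in D_l$, a contradiction. Every sufficiently large $L$ therefore has the required property for all $l$. $\square$

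## 5 Conclusions

We have characterized, for every order of stochastic dominance, the sets of non-negative weights at which one vector with independent components can dominate another. Scaling, taking limits and adding weights with disjoint supports generate all implications between weights. With i.i.d. components, permutation is the only additional rule. For polyhedral dominance with non-negative weights, independence gives test sets of bounded size exactly when the weight cone is generated by vectors with disjoint supports.

The distributions in our construction have very large supports, and we have not determined how fast the smallest test set grows with the number of realizations per criterion. We have also not characterized the dominance sets of bounded vectors, or those that arise when weights of both signs are admitted.

## Appendix

**Proof of Lemma 1:** A finite difference of order $k$ annihilates polynomials of degree less than $k$, so the required moments of $g$ and $b$ agree. Moreover,

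$$\Delta_\sigma(t)=2^{1-k}\sum_{j=0}^k(-1)^j\binom kj\varphi(t+2/5-jh).$$

This is $2^{1-k}$ times the $k$-fold convolution of $\mathbf 1_{[0,h)}$, evaluated at $t+2/5$. It is non-negative everywhere, positive on $(-2/5,2/5)$, and at most $\varphi(4/5)\le1$.

If $k=1$, then $g=2/5$ and $b=-2/5$, and we may take $c=1$ and $\eta=1/30$.

Let $k\ge2$. Choose a compact interval $I\subset(-2/5,2/5)$ containing both $[-1/3,1/3]$ and $[-2/5+h/2,\,2/5-h/2]$, and put $2c=\min_I\Delta_\sigma>0$. Since $\varphi$ is locally Lipschitz, there is a positive $\eta<\min\{h/2,1/30\}$ such that $\Delta_{\sigma+\pi}\ge c$ on $I$ whenever $\pi$ has radius at most $\eta$.

Write $\sigma+\pi=(\xi,\psi)$. Since $g\ge-2/5+h$, we have $\mathbb E\,\varphi(t-\xi)=0$ to the left of $I$, and the slack is non-negative there. Equality of moments also gives

$$\Delta_{\sigma+\pi}(t)=(-1)^k\big(\mathbb E\,\varphi(\psi-t)-\mathbb E\,\varphi(\xi-t)\big).$$

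The term with a negative sign involves $g$ when $k$ is even and $b$ when $k$ is odd. In either case that variable is at most $2/5-h$, so the term vanishes to the right of $I$. The slack is non-negative there as well. $\square$
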